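\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asm}{Assumption}

\title{Sharp moment conditions for the spectral law\\ of large rank perturbations of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

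\begin{abstract}
We consider the sum of a Wigner matrix and a non-random matrix $S$ of full rank with $r\to\infty$ spikes. Afanasiev, Berlyand and Kiyashko found the correction of order $r/N$ to its spectral distribution when the entries $X$ of the noise have four moments. We compute the correction assuming only a finite variance. Their law holds if and only if $\E\min(X^4,NX^2)=o(r)$. Outside the bulk, for non-decreasing $r$, the sharp condition is $N^2\Pp(|X|>\sqrt N)=o(r)$. At the threshold we obtain a new explicit law, which depends on the eigenvectors of $S$. We also find the sharp conditions for other centerings and for individual outliers.
\end{abstract}

\section{Introduction}

When a large matrix is observed through additive noise, some eigenvalues may separate from the rest of the spectrum. In statistics, and more recently in the study of Deep Neural Networks (DNNs), such deviations from the limiting spectral law are read as signal. This reading is justified only if the noise does not cause deviations of the same size. We determine exactly when this is so for a signal of full rank with a growing number of spikes, and we describe the spectrum when it is not.

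\subsection{Formulation of the problem}

We study the $N\times N$ real symmetric matrix
\begin{equation}\label{W}
W=H+S,\qquad H=N^{-1/2}R,
\end{equation}
where $S$ is non-random and the $R_{jk}$, $j\le k$, are independent and centered. The off-diagonal entries are copies of a variable $X$ with $\E X^2=\sigma^2>0$. The diagonal entries have a common law with variance $2\sigma^2$. Both laws are independent of $N$, and no further moments are assumed.

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_N$, and $\cN_A(x)=\#\{l:\lambda_l(A)>x\}$. We write $\mu$ and $\nu$ for the empirical spectral distributions (ESDs) of $W$ and $S$, and $g_\rho(z)=\int(t-z)^{-1}d\rho(t)$. For a probability measure $\rho$, let $\rho\boxplus\mathrm{sc}_s$ be its free convolution with the semicircle law of variance $s$. The Stieltjes transform $g$ of this convolution satisfies \cite{Pa,Bi}
\begin{equation}\label{sub}
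g(z)=g_\rho(\omega_{\rho,s}(z)),\qquad \omega_{\rho,s}(z)=z+sg(z),\qquad z\in\C_+.
\end{equation}
Thus $\Phi_{\rho,s}(\omega_{\rho,s}(z))=z$, where $\Phi_{\rho,s}(w)=w-sg_\rho(w)$. By Pastur's theorem \cite{Pa}, $\nu\to\nu_0$ implies $\mu\to\mu_0=\nu_0\boxplus\mathrm{sc}_{\sigma^2}$. We call $\supp\mu_0$ the bulk and put
\[
\omega=\omega_{\nu_0,\sigma^2},\qquad \Phi=\Phi_{\nu_0,\sigma^2},\qquad E_+=\sup\supp\mu_0 .
\]

Eigenvalues of $S$ outside $\supp\nu_0$ are called spikes. Their effect was analyzed by P\'ech\'e \cite{Pe} for Gaussian noise and $S$ of low rank. Capitaine, Donati-Martin, F\'eral and F\'evrier \cite{CDFF} treated general $\nu_0$ and finitely many spikes: a spike $\theta$ with $\Phi'(\theta)>0$ creates an outlier near $\Phi(\theta)$. Shlyakhtenko \cite{Sh} described the $1/N$ correction to the ESD caused by finitely many spikes. Huang \cite{Hu} let the number $r$ of spikes grow, with $\nu_0=\delta_0$.

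The work closest to ours is that of Afanasiev, Berlyand and Kiyashko \cite{ABK}, who allow general $\nu_0$ and $r\to\infty$ together. They assume that $\E X^4<\infty$ and that $\frac Nr(\nu-\nu_0)$ has a limit $\nu_1$. Their Theorem 2.1 gives a non-random limit $\mu_1$ of $\frac Nr(\mu-\mu_0)$, for which
\begin{equation}\label{ABKlaw}
g_{\mu_1}=(g_{\nu_1}\circ\omega)\,\omega',\qquad \mu_1(\Delta)=\nu_1(\omega(\Delta))\quad\text{if }\Delta\cap\supp\mu_0=\emptyset .
\end{equation}
The second formula is obtained there when $\mu_1$ has a continuous density. Their Theorem 2.2 states that $\lambda_l(W)-\Phi(\lambda_l(S))\to0$ for $l\le r$ when the spikes fill an interval. If all moments of $X$ are finite, local laws give finer information; see Knowles and Yin \cite{KY} and, for arbitrary $S$, Cipolloni, Erd\H os and Henheik \cite{CEH}.

Without four moments, even the matrix $H$ can have outliers \cite{BY,LY,ABP}. Biroli, Bouchaud and Potters \cite{BBP} argued that an entry $h$ with $|h|>\sigma$ acts as a rank two perturbation and produces the eigenvalues $\pm(|h|+\sigma^2/|h|)$. For tails of index four this was proved by Diaconu \cite{Di1} and Han \cite{Ha}, and finite rank deformations are considered in \cite{Di2}. For $S=0$ and tail index between two and four, Benaych-Georges and Maltsev \cite{BM} found the fluctuations of linear statistics. A related first order correction for sparse graphs is computed in \cite{EM}. For noise so heavy that the semicircle law fails, Male \cite{Ma} showed that the limiting ESD depends on more than the spectrum of $S$.

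The measure $\frac Nr(\mu-\mu_0)$ has total variation $2N/r\to\infty$. By the uniform boundedness principle, no realization of it converges against all bounded continuous functions. We therefore use the test functions
\[
\cF=\{f\in C^\infty(\R,\R):\ f^{(n)}\in L^1(\R)\text{ for all }n\ge1\}.
\]
This class contains smooth steps and the real and imaginary parts of the kernels $(t-z)^{-1}$ used in \cite{ABK}. Our assumptions on $S$ follow from those made there.

\begin{asm}\label{A1}
The ESD $\nu$ converges weakly to a probability measure $\nu_0$. The integers $r=r(N)$ satisfy $r\to\infty$ and $r=o(N)$.
\end{asm}
\begin{asm}\label{A2}
There is a finite signed measure $\nu_1$ such that $\frac Nr\int f\,d(\nu-\nu_0)\to\int f\,d\nu_1$ for all $f\in\cF$.
\end{asm}

Off $\supp\nu_0$, the measure $\nu_1$ is the limiting distribution of the spikes. The support of $\nu_0$ may be unbounded or disconnected, and the eigenvectors of $S$ are arbitrary. In contrast to the works above, we treat a signal of this generality together with noise that has only two moments, and we do so both inside and outside the bulk.

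\subsection{Motivation: heavy tails in weight matrices}

Spectral pruning of a DNN keeps the part of a weight matrix that lies beyond the edge of the bulk \cite{BSSZ}. The experiments in \cite{ABK} suggest that the rank of this part grows with the width of the layer. Martin and Mahoney \cite{MM} report that the spectra of many trained networks are better described by heavy-tailed ensembles. In the symmetric model \eqref{W} the two effects compete. Our results show how many spikes are needed for the signal to dominate, and how many of the retained eigenvalues come from the noise otherwise.

\section{Main results}\label{s:main}

For a finite signed measure $\rho$ and $z\in\C_+$ put
\[
U_\rho(z)=\int f_z\,d\rho,\qquad f_z(t)=\tfrac1\pi\arg(z-t).
\]
This is the bounded harmonic extension of the function $x\mapsto\rho((x,\infty))$. For a bounded harmonic function $u$ on $\C_+$ and $f\in\cF$ let
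\[
[u,f]=\int_\R f'(x)\,u(x+i0)\,dx .
\]
Then $\int f\,d\rho=[U_\rho,f]$ if $\rho(\R)=0$. Also $f_z\in\cF$, and $[u,f_z]=u(z)$ by Poisson's formula. In this notation the law \eqref{ABKlaw} is the functional
\[
\mu_1(f)=[U_{\nu_1}\circ\omega,f].
\]

The strength of the noise is measured by
\[
T_N=\E\min(X^4,NX^2),\qquad Q_N=\E\min(X^4,N^2).
\]
Let $s=\E X^2\one_{X^2\le N}$ be the truncated variance, and set
\[
\hat\mu=\nu\boxplus\mathrm{sc}_s,\qquad \hat\omega=\omega_{\nu,s},\qquad M(z)=(S-\hat\omega(z))^{-1}.
\]
With the principal branch of the argument, define
\begin{equation}\label{B}
B_N(z)=\frac1\pi\sum_{j<k}\Big(\E\arg\Big(1-\frac{X^2}{N}M_{jj}M_{kk}\Big)+\frac{\sigma^2}{N}\Im(M_{jj}M_{kk})\Big).
\end{equation}
For each $N$ this is a bounded harmonic function, by Lemma \ref{l:free} below.

\begin{thm}\label{t:main}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] For every $f\in\cF$ we have $[B_N,f]=O(T_N)$ and
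\[
\E\Big|N\int f\,d(\mu-\mu_0)-r\mu_1(f)-[B_N,f]\Big|=o(r+T_N).
\]
\item[(ii)] The convergence $\frac Nr\int f\,d(\mu-\mu_0)\to\mu_1(f)$ in probability holds for all $f\in\cF$ if and only if $T_N=o(r)$. If $T_N/r$ is unbounded, then for some $f\in\cF$ this sequence is not tight.
\item[(iii)] Let $r$ be non-decreasing in $N$. If $N^2\Pp(|X|>\sqrt N)=o(r)$, then
\begin{equation}\label{outlaw}
\tfrac Nr(\mu-\mu_0)((x,\infty))\to\nu_1((\omega(x),\infty))
\end{equation}
in probability for every $x\notin\supp\mu_0$ with $\nu_1(\{\omega(x)\})=0$. Conversely, if \eqref{outlaw} holds for one such $x>E_+$, then $N^2\Pp(|X|>\sqrt N)=o(r)$.
\end{enumerate}
\end{thm}

Our second theorem identifies the limit at the threshold. Let $\rho_j$ be the spectral measure of $S$ at the $j$th coordinate vector. Let $t^\circ$ be the point of $\supp\nu_0$ nearest to $t$, the larger one if there are two. Put
\[
a_j(z)=\int\frac{d\rho_j(t)}{t^\circ-\omega(z)},\qquad z\notin\supp\mu_0 .
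\]

\begin{thm}\label{t:crit}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\Pp(|X|>x)$ be regularly varying of index $-\alpha$, where $2<\alpha<4$, and let $\frac{N^2}{2r}\Pp(|X|>\sqrt N)\to\gamma\in(0,\infty)$. Suppose that
\[
A(z)=\lim_{N\to\infty}\frac1N\sum_j(-ia_j(z))^{\alpha/2}
\]
exists on $\C_+$, as it always does along a subsequence. Then $A$ is bounded and, in probability,
\begin{equation}\label{critlaw}
\frac Nr\int f\,d(\mu-\mu_0)\to\mu_1(f)+\frac{\gamma}{\sin(\pi\alpha/2)}\,[\Im(A^2),f],\qquad f\in\cF .
\end{equation}
For $x\notin\supp\mu_0$ the limits $A_\pm(x)=\lim\frac1N\sum_j\max(\pm a_j(x),0)^{\alpha/2}$ exist. If $\nu_1(\{\omega(x)\})=0$, then, in probability,
\begin{equation}\label{critout}
\tfrac Nr(\mu-\mu_0)((x,\infty))\to F_\gamma(x):=\nu_1((\omega(x),\infty))+\gamma\big(A_-(x)^2-A_+(x)^2\big).
\end{equation}
\end{thm}

Beyond the threshold, $\mu_1$ can still be recovered by comparing $W$ with a matrix from which the spikes have been removed.

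\begin{thm}\label{t:center}
Let Assumption \ref{A1} hold. Let $S'$ be non-random real symmetric matrices with ESDs $\nu'$. Suppose that $\|S\|+\|S'\|=O(1)$, that $\operatorname{rank}(S-S')=O(r)$, and that $\frac Nr\int f\,d(\nu-\nu')\to\int f\,d\nu_1$ for all $f\in\cF$ and some finite signed measure $\nu_1$. Let $\mu'$ be the ESD of $H+S'$.
\begin{enumerate}
\item[(i)] With no further condition on $X$, $\frac Nr\int f\,d(\mu-\mu')\to\mu_1(f)$ in probability for all $f\in\cF$.
\item[(ii)] If $Q_N=o(r^2)$, the same holds with $\E\mu'$ in place of $\mu'$. Otherwise there is $f\in\cF$ for which no non-random centering makes $\frac Nr\int f\,d\mu$ converge in probability to a constant.
\end{enumerate}
\end{thm}

The last theorem concerns individual eigenvalues.

\begin{thm}\label{t:ind}
Let Assumption \ref{A1} hold and let $E_+<\infty$.
\begin{enumerate}
\item[(i)] Let $E_+<a\le b$. Suppose that $\max_{l\le r}\dist(\lambda_l(S),[\omega(a),\omega(b)])\to0$, and that the empirical distribution of $\lambda_1(S),\dots,\lambda_r(S)$ converges to a measure with support $[\omega(a),\omega(b)]$. Let $q=q(N)\in[1,r]$ be non-decreasing. Then
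\begin{equation}\label{indlaw}
\max_{\delta q\le l\le r+1-\delta q}|\lambda_l(W)-\Phi(\lambda_l(S))|\to0\quad\text{in probability for all }\delta\in(0,\tfrac12)
\end{equation}
if and only if $N^2\Pp(|X|>\sqrt N)=o(q)$.
\item[(ii)] Under the hypotheses of Theorem \ref{t:crit}, for every $t>0$ the eigenvalue $\lambda_{\lceil tr\rceil}(W)$ converges in probability to $x_t=\inf\{x>E_+:F_\gamma(x)\le t\}$.
\end{enumerate}
\end{thm}

\emph{Remarks}
\begin{enumerate}
\item If $\E X^4<\infty$, then $T_N$ is bounded and Theorem \ref{t:main} gives \eqref{ABKlaw} for every $r\to\infty$, with no assumption on a density. The proof of \eqref{outlaw} does not use the monotonicity of $r$ when $T_N=o(r)$. Theorem \ref{t:ind}(i) with $q=1$ gives the conclusion of \cite[Theorem 2.2]{ABK}.
\item Let $\Pp(|X|>x)\asymp x^{-\alpha}$ with $2<\alpha<4$. The law $\mu_1$ appears with the centering $\mu_0$ exactly when $r\gg N^{2-\alpha/2}$. With the centering $\E\mu'$ it appears exactly when $r\gg N^{1-\alpha/4}$. For $\alpha=4$, parts (ii) and (iii) of Theorem \ref{t:main} differ: the first requires $r\gg\log N$, and the second only $r\to\infty$.
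\item The critical law is not determined by the spectrum of $S$. Let $x>E_+$. For diagonal $S$ we have $A_-(x)=\int(\omega(x)-t)^{-\alpha/2}d\nu_0(t)$. If all coordinates of the eigenvectors of $S$ equal $\pm N^{-1/2}$, then $A_-(x)=\big(\int(\omega(x)-t)^{-1}d\nu_0(t)\big)^{\alpha/2}$. By Jensen's inequality these are the largest and the smallest possible values. They differ unless $\nu_0$ is a point mass, so the effect is absent for deformations of low rank.
\end{enumerate}

In Section \ref{s:exp} we express a linear statistic of $W$ as a sum of contributions of single entries. Section \ref{s:lim} derives the limit laws on the whole line. Section \ref{s:out} counts eigenvalues outside the bulk and completes the proof of Theorem \ref{t:main}. Theorem \ref{t:ind} is proved in Section \ref{s:ind}, and the lemmas of Section \ref{s:exp} are proved in Appendix \ref{s:app}.

\section{Expansion of linear statistics}\label{s:exp}

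We first treat Gaussian noise and then pass to general noise by interpolation.

Throughout, $N$ is large enough that $s\ge\sigma^2/2$. We write $\eta=\Im z$, $m=g_{\hat\mu}=N^{-1}\Tr M$ and $h=X/\sqrt N$. For quantities depending on $z$, both $u\lesssim v$ and $u=O(v)$ mean $|u|\le C(1+\eta^{-1})^pv$, with $C,p$ independent of $N$ and $z$. In this section these constants depend only on $\sigma$; constants that depend on a test function $f$ are denoted $C_f$. We abbreviate $T=T_N$, $Q=Q_N$, and put
\[
K=K_N=\sup_{0<y\le\sqrt N}y^4\Pp(|X|>y),\qquad
\delta_N=\sqrt{T/N}+N\max_{j,k}\E\min(|H_{jk}|^3,H_{jk}^2).
\]
By dominated convergence, $\delta_N\to0$. For $y\le N$ we have $\Pp(X^2>y)\le\min(1,\sigma^2/y,K/y^2)$. Integration gives $s\le2\sqrt K$ and $Q\le2\sigma^2K+2K\log(N/K)$. Hence
\begin{equation}\label{KQT}
\sigma^4/16\le K\le Q\le T=o(N),\qquad Q^2/N+Q/\sqrt N=o(K).
\end{equation}

\begin{lem}\label{l:free}
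Let $\rho$ be a probability measure and $s>0$. Write $\omega_*=\omega_{\rho,s}$, $\Phi_*=\Phi_{\rho,s}$ and $\rho_*=\rho\boxplus\mathrm{sc}_s$.
\begin{enumerate}
\item[(a)] On $\C_+$ we have $s\int|t-\omega_*|^{-2}d\rho(t)<1$ and $\Re\omega_*'>0$. If $\Im w\ge\eta$, then
\[
|w-\omega_*(z)|\le2(1+s\eta^{-2})\,|\Phi_*(w)-z|.
\]
\item[(b)] The function $\omega_*$ maps $\R\setminus\supp\rho_*$ bijectively onto $\{u\in\R\setminus\supp\rho:\Phi_*'(u)>0\}$, with inverse $\Phi_*$.
\item[(c)] $U_{\rho_*}(z)=U_\rho(\omega_*(z))+\frac1{2\pi s}\Im\{(\omega_*(z)-z)^2\}$. In particular, $\rho_*((x,\infty))=\rho((\omega_*(x),\infty))$ for $x\notin\supp\rho_*$.
\end{enumerate}
\end{lem}

By part (a), $\Tr M^*M\le N/s$ on $\C_+$. The next lemma is a variant of the Helffer--Sj\"ostrand formula. Double integrals are taken over the strip $0<\eta\le1$.

\begin{lem}\label{l:kernel}
Let $\phi$ be real, smooth, and integrable together with all its derivatives, and let $p\ge1$. There is a real function $\kappa$ with $\iint\eta^{-p}|\kappa|<\infty$ such that
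\[
\phi(\lambda)=\frac1\pi\iint\kappa(z)\Im\frac1{\lambda-z}\,d^2z,\qquad\lambda\in\R .
\]
\end{lem}

For $\phi=f'$, Poisson's formula gives $[u,f]=\iint u\kappa$ for every bounded harmonic $u$. We always take $p$ as large as needed. By dominated convergence, random bounded harmonic functions $u_N$ therefore satisfy
\begin{equation}\label{transfer}
\E|u_N(z)|\lesssim1\ \text{ and }\ \E|u_N(z)|\to0\text{ for each }z\quad\Longrightarrow\quad\E|[u_N,f]|\to0\ \text{ for }f\in\cF .
\end{equation}

Let $\tilde H$ be a matrix from the Gaussian Orthogonal Ensemble, independent of $H$, with $\E\tilde H_{jk}^2=(1+\delta_{jk})s/N$. Let $\tilde G$ and $\tilde\mu$ be the resolvent and the ESD of $\tilde H+S$. The following computation is of a standard kind \cite{PS,Sc}. We include it because we need bounds uniform in $S$.

\begin{prop}\label{p:GOE}
We have $\|\E\tilde G-M\|\lesssim N^{-1}$ and $\pi N(\E U_{\tilde\mu}-U_{\hat\mu})=-\frac12\arg\hat\omega'+O(N^{-1})$.
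\end{prop}

\begin{proof}
Put $w=z+sN^{-1}\E\Tr\tilde G$ and $\tilde M=(S-w)^{-1}$. Gaussian integration by parts in the identity $(\tilde H+S-z)\tilde G=1$ gives
\begin{equation}\label{SD}
\E\tilde G-\tilde M=\frac sN\tilde M\,\E\big\{(\Tr\tilde G-\E\Tr\tilde G)\tilde G+\tilde G^2\big\}.
\end{equation}
For a non-random matrix $B$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{Poinc}
\Var\Tr B\tilde G\le CN^{-1}\eta^{-4}\Tr B^*B .
\end{equation}
So the norm of \eqref{SD} is at most $C\eta^{-3}/N$. The same bound holds for
\[
\zeta:=\Phi_{\nu,s}(w)-z=sN^{-1}\Tr(\E\tilde G-\tilde M).
\]
By Lemma \ref{l:free}(a), $w-\hat\omega$ and $\|\E\tilde G-M\|$ are $O(\eta^{-3}/N)$. Cauchy's estimate on a disc of radius $\eta/2$ then gives $\|\E\tilde G^2-\hat\omega'M^2\|\lesssim\eta^{-4}/N$. We take the trace in \eqref{SD} and bound the covariance by \eqref{Poinc}:
\[
N\zeta=s^2\hat\omega'N^{-1}\Tr M^3+O(\eta^{-5}/N).
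\]
Taylor's formula gives $w-\hat\omega=\hat\omega'\zeta+O(|w-\hat\omega|^2)$. Differentiating $\Phi_{\nu,s}(\hat\omega)=z$ twice gives $\hat\omega''=2s(\hat\omega')^3N^{-1}\Tr M^3$. Therefore
\[
\E\Tr\tilde G-Nm=\frac Ns(w-\hat\omega)=\frac{\hat\omega''}{2\hat\omega'}+O(\eta^{-5}/N).
\]
Since $\pi\partial_\eta U_\rho=-\Re g_\rho$, integration along the vertical ray from $z$ to infinity completes the proof.
\end{proof}

For general noise, the single entries contribute through the random harmonic function
\[
\Xi(z)=\frac1\pi\sum_{j<k}\Big(\arg(1-H_{jk}^2M_{jj}M_{kk})+\frac sN\Im(M_{jj}M_{kk})\Big).
\]

\begin{prop}\label{p:exp}
Let $\nu\to\nu_0$ weakly, let $f\in\cF$, and put
\[
Y=\Tr f(W)-N\int f\,d\hat\mu-[\Xi,f].
\]
Then $|\E Y|+\Var Y\le C_f+o(K)$. If $\supp f'\cap\supp\hat\mu=\emptyset$ for all large $N$, then $|\E Y|+\Var Y=o(K)$.
\end{prop}

We use Lindeberg's replacement method (see \cite{Ch}) with the interpolation of \cite{KY}. For $t\in[0,1]$ let $W_t=H_t+S$. Here each entry of $H_t$ on or above the diagonal is taken independently from $H$ with probability $t$, and from $\tilde H$ otherwise. Let $W^{jk}$ be $W_t$ with the entries $(j,k)$ and $(k,j)$ of $H_t$ set to zero. Denote the resolvents of $W_t$ and $W^{jk}$ by $G$ and $G^{jk}$. Put $V=e_je_k^T+e_ke_j^T$ for $j<k$, and $V=e_je_j^T$ for $j=k$. For bounded $F$,
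\begin{equation}\label{interp}
\frac d{dt}\E F(W_t)=\sum_{j\le k}\E\big\{F(W^{jk}+H_{jk}V)-F(W^{jk}+\tilde H_{jk}V)\big\}.
\end{equation}
An off-diagonal entry $y$ of $H_t$ is centered and satisfies
\begin{equation}\label{mom}
\E\min(y^4,1)\le\frac{CQ}{N^2},\qquad
|\E y\one_{|y|\le1}|+|\E y^3\one_{|y|\le1}|\le\E|y|\min(y^2,1)\le\frac{C\sqrt Q}{N^{3/2}} .
\end{equation}
The last step is the Cauchy--Schwarz inequality. Suppose that $F$ is scalar or vector valued and that its first two derivatives in the direction $V$ are $O(1)$ everywhere. Then Taylor's formula and independence give
\begin{equation}\label{removal}
|\E F(W^{jk})-\E F(W_t)|\lesssim N^{-1},\qquad \E|F(W^{jk})|^2\le2\E|F(W_t)|^2+O(N^{-1}).
\end{equation}

For $j<k$, let $\Gamma$ be the $2\times2$ block of $G^{jk}$ with indices $j,k$, and let $D=\operatorname{diag}(M_{jj},M_{kk})$. We suppress $j,k$ in this notation.

\begin{lem}\label{l:entries}
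Uniformly in $t$, we have $\sum_j|\E G_{jj}-M_{jj}|\lesssim Q$ and
\[
\sum_{j<k}\E\|\Gamma-D\|^2\lesssim NQ,\qquad\sum_{j<k}\|\E\Gamma-D\|\lesssim NQ+N^{3/2}.
\]
Moreover, $\E|v^T(G-M)v|^2\lesssim\delta_N$ for every non-random unit vector $v\in\R^N$.
\end{lem}

Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For real $x$ put $\psi_x(\Gamma)=\Im\log\det(1+xJ\Gamma)$, with the branch that is continuous in $x$ and vanishes at $x=0$. We have
\[
\det(z-W^{jk}-xV)=\det(z-W^{jk})\det(1+xJ\Gamma).
\]
So $\psi_x(\Gamma)$ is the change of $\sum_l\arg(z-\lambda_l)$ when $xV$ is added to $W^{jk}$. Also $\psi_x(D)=\arg(1-x^2M_{jj}M_{kk})$, because $M_{jj}M_{kk}\notin[0,\infty)$. We separate the cubic Taylor polynomial and define $\varphi_x$ by
\begin{equation}\label{phi}
\psi_x(\Gamma)=\one_{|x|\le1}\Im\Big\{2x\Gamma_{12}-x^2(\Gamma_{11}\Gamma_{22}+\Gamma_{12}^2)+x^3\big(2\Gamma_{11}\Gamma_{22}\Gamma_{12}+\tfrac23\Gamma_{12}^3\big)\Big\}+\varphi_x(\Gamma).
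\end{equation}

\begin{lem}\label{l:two}
We have $|\psi_x|\le2\pi$, and $\partial_x^n\psi_x(\Gamma)\lesssim1$ for $1\le n\le6$, uniformly in $x\in\R$. Let $0<\theta\le1$, and suppose that $|x|\le1$ or $\Im D\ge\theta$. Then the differential $L_x$ of $\varphi_x$ at $D$ satisfies $\|L_x\|\lesssim\theta^{-1}\min(x^4,1)$, and
\begin{align*}
|\varphi_x(\Gamma)-\varphi_x(D)|&\lesssim\theta^{-1}\min(x^4,1)\|\Gamma-D\|,\\
|\varphi_x(\Gamma)-\varphi_x(D)-L_x(\Gamma-D)|&\lesssim\theta^{-2}\min(x^4,1)\|\Gamma-D\|^2 .
\end{align*}
\end{lem}

Let $\beta_\theta(z)$ be the fraction of indices $j$ with $\Im M_{jj}(z)<\theta$. For every $L>0$,
\[
\Im M_{jj}\ge\eta\,(L+|z|+\sigma^2/\eta)^{-2}\rho_j([-L,L]).
\]
The measures $\frac1N\sum_j\rho_j=\nu$ are tight, so
\begin{equation}\label{beta}
\lim_{\theta\to0}\limsup_{N\to\infty}\beta_\theta(z)=0,\qquad z\in\C_+ .
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:exp}]
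We have $Y=[Z,f]$, where $Z=N(U_\mu-U_{\hat\mu})-\Xi$.

\emph{The mean.} Apply \eqref{interp} to $F=\sum_l\arg(z-\lambda_l)$. For $j=k$, the second order Taylor remainder is $O(\min(|x|^3,x^2))$. The two variances differ by $2(\sigma^2-s)/N\le2T/N^2$. Hence the diagonal contributes $O(\delta_N)$. A pair $j<k$ contributes $\E\psi_{H_{jk}}(\Gamma)-\E\psi_{\tilde H_{jk}}(\Gamma)$, where $\Gamma$ is independent of both entries.

For the Gaussian entry, Taylor's formula gives
\[
\E\psi_{\tilde H_{jk}}(\Gamma)=-\frac sN\E\Im(\Gamma_{11}\Gamma_{22}+\Gamma_{12}^2)-\frac{3s^2}{4N^2}\E\Im\Tr(J\Gamma)^4+O(N^{-3}).
\]
By the choice of $s$, the first term cancels the expectation of the quadratic term of \eqref{phi} at $x=H_{jk}$. In the second term we replace $\Gamma$ by $D$. By Lemma \ref{l:entries}, the total error is $O(\sqrt{Q/N})$.

Next consider the odd terms of \eqref{phi}. Since $\|G\|\le1/\eta$, the sums
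\[
\sum_{j,k}G_{jk},\qquad\sum_{j,k}G_{jj}G_{jk}G_{kk},\qquad\sum_{j,k}G_{jk}^3
\]
are $O(N)$. Indeed, the first two are values of the bilinear form of $G$ at vectors of norm $O(\sqrt N)$, and $\sum_{j,k}|G_{jk}|^2\le N/\eta^2$. By symmetry and \eqref{removal}, the sums over $j<k$ of $\E\Gamma_{12}$, $\E\Gamma_{11}\Gamma_{22}\Gamma_{12}$ and $\E\Gamma_{12}^3$ are $O(N)$ as well. By \eqref{mom}, the odd terms contribute $O(\sqrt{Q/N})$.

It remains to treat $\varphi$. Fix $\theta\in(0,1]$. Call a pair exceptional if $|H_{jk}|>1$ and the inequality $\Im D\ge\theta$ fails. The expected number of exceptional pairs is at most $K\beta_\theta$, and for them we use $|\psi_x|\le2\pi$. For the other pairs we use Lemma \ref{l:two}. In its linear term, independence allows us to replace $\Gamma$ by $\E\Gamma$. With Lemma \ref{l:entries} we obtain
\begin{align*}
\sum_{j<k}\E\{\varphi_{H_{jk}}(\Gamma)-\varphi_{H_{jk}}(D)\}
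&\lesssim\frac{Q}{\theta^2N^2}\sum_{j<k}\big(\|\E\Gamma-D\|+\E\|\Gamma-D\|^2\big)+K\beta_\theta\\
&\lesssim\Delta_\theta(z):=\theta^{-2}\big(Q^2/N+Q/\sqrt N\big)+K\beta_\theta(z).
\end{align*}
By definition, $\sum_{j<k}\E\varphi_{H_{jk}}(D)=\pi\E\Xi$. We integrate over $t$ and apply Proposition \ref{p:GOE}. The result is
\begin{equation}\label{meanZ}
\pi\E Z-\Omega\lesssim\delta_N+\Delta_\theta,\qquad
\Omega=-\frac12\arg\hat\omega'+\frac{3s^2}{2N^2}\sum_{j<k}\Im(M_{jj}^2M_{kk}^2).
\end{equation}
The choice $\theta=1$ shows that $(\pi\E Z-\Omega)/K\lesssim1$. By \eqref{KQT} and \eqref{beta}, this ratio tends to zero for each $z$. So \eqref{transfer} gives $\pi\E Y=[\Omega,f]+o(K)$.

Since $\Omega\lesssim1$, we have $|[\Omega,f]|\le C_f$. At real points outside $\supp\hat\mu$, the matrix $M$ is real and $\hat\omega'>0$, by Lemma \ref{l:free}(b). Thus $[\Omega,f]=0$ if $\supp f'$ avoids $\supp\hat\mu$.

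\emph{The variance.} Now take $t=1$. Let $Y^{jk}$ be $Y$ with $H_{jk}$ set to zero. The Efron--Stein inequality gives $\Var Y\le\sum_{j\le k}\E|Y-Y^{jk}|^2$. Let $\kappa$ correspond to $f'$ in Lemma \ref{l:kernel}. For $j<k$,
\[
Y-Y^{jk}=\frac1\pi\iint\big(\psi_{H_{jk}}(\Gamma)-\psi_{H_{jk}}(D)\big)\kappa
=2H_{jk}\one_{|H_{jk}|\le1}\,f'(W^{jk})_{jk}+\iint\mathcal R_{jk}\,\kappa .
\]
For exceptional pairs $|\mathcal R_{jk}|\le4$. For the others, $\mathcal R_{jk}\lesssim\theta^{-1}\min(H_{jk}^2,1)\|\Gamma-D\|$ by \eqref{phi} and Lemma \ref{l:two}. Hence $\sum_{j<k}\E|\mathcal R_{jk}|^2\lesssim\Delta_\theta$. By the Cauchy--Schwarz inequality and dominated convergence, these remainders contribute $o(K)$ to the variance. On the diagonal,
\[
|Y-Y^{jj}-H_{jj}f'(W^{jj})_{jj}|\le C_f\min(H_{jj}^2,|H_{jj}|),
\]
and these errors contribute at most $C_f\delta_N$. We conclude that
\begin{equation}\label{varY}
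\Var Y\le\frac CN\sum_{j\le k}\E|f'(W^{jk})_{jk}|^2+o(K).
\end{equation}
Lemma \ref{l:kernel} and the resolvent identity give $\|f'(W^{jk})-f'(W)\|\le C_f|H_{jk}|$. Also $\Tr f'(W)^2\le C_fN$. So the first term of \eqref{varY} is bounded.

Suppose finally that $\supp f'$ avoids $\supp\hat\mu$. We show that this term tends to zero. The indices $j=k$ contribute at most $C_f/N$ to the error of replacing $W^{jk}$ by $W$. For $j<k$, the resolvent expansion gives
\[
G_{jk}-\Gamma_{12}+H_{jk}M_{jj}M_{kk}\lesssim|H_{jk}|\,\|\Gamma-D\|+\min(H_{jk}^2,|H_{jk}|).
\]
We integrate the imaginary part against $\kappa$ and use $[\Im(M_{jj}M_{kk}),f]=0$. This yields
\[
\frac1N\sum_{j<k}\E|f'(W)_{jk}-f'(W^{jk})_{jk}|^2\le C_f(Q/N+\delta_N).
\]
Moreover, $\E g_\mu-m\lesssim Q/N$ by Lemma \ref{l:entries}, and $\int(f')^2d\hat\mu=0$. Lemma \ref{l:kernel} with $\phi=(f')^2$ gives $N^{-1}\E\Tr f'(W)^2\le C_fQ/N$. Thus the first term of \eqref{varY} is $o(1)$, and hence $o(K)$ by \eqref{KQT}.
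\end{proof}

\section{The limiting distribution on the whole line}\label{s:lim}

Put $w_{jk}=-M_{jj}M_{kk}$ and $\Lambda(w)=\arg(1+w)-\Im w$. Then
\begin{equation}\label{BLambda}
\pi B_N=\sum_{j<k}\E\Lambda(h^2w_{jk}),\qquad|\Lambda(w)|\le C\min(|w|^2,|w|).
\end{equation}
Also $|\arg(1+w)|\le C\min(|w|,1)$. Consequently
\begin{equation}\label{sizes}
B_N(z)\lesssim T,\qquad\Var\Xi(z)\lesssim Q,\qquad|[B_N,f]|\le C_fT,\qquad\Var[\Xi,f]\le C_fQ .
\end{equation}
These orders are attained, which is what makes our conditions necessary.

\begin{lem}\label{l:lower}
Under Assumption \ref{A1} there are $z_0\in\C_+$ and $c,C>0$ such that $B_N(z_0)\le-cT$ and $\Var\Xi(z_0)\ge cQ-C$ for all large $N$.
\end{lem}

\begin{proof}
Take $z_0=\ell e^{3\pi i/8}$ with $\ell\ge1$. Then $|w_{jk}|\le2\ell^{-2}$, and
\[
\frac1N\sum_j|1+z_0M_{jj}|\le\int\Big|1+\frac{z_0}{t-\hat\omega(z_0)}\Big|\,d\nu(t)\le\int\min\Big(3,\frac{C(1+|t|)}{\ell}\Big)d\nu(t).
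\]
By tightness, the right side tends to zero as $\ell\to\infty$, uniformly in $N$. Note that $-z_0^{-2}=\ell^{-2}e^{i\pi/4}$. Call a pair good if $|w_{jk}|\ge\ell^{-2}/2$ and $\arg w_{jk}\in[\pi/6,\pi/3]$. For large $\ell$, the fraction of good pairs is as close to one as we wish.

For a good pair, $w=w_{jk}$ and $y\ge0$, the argument of $w^2/(1+yw)$ lies in $[\pi/6,2\pi/3]$. Therefore
\[
-\Lambda(h^2w)=\int_0^{h^2}\Im\frac{yw^2}{1+yw}\,dy\ge\frac12\int_0^{h^2}\frac{y|w|^2}{1+y|w|}\,dy\ge c\min(h^4\ell^{-4},h^2\ell^{-2}).
\]
For every pair, $|\Lambda(h^2w_{jk})|\le C\min(h^4\ell^{-4},h^2\ell^{-2})$. Both constants are absolute, so the good pairs dominate for a large fixed $\ell$. This proves the first bound.

For good pairs we also have $c_\ell\min(h^2,1)\le\arg(1+h^2w_{jk})\le Ch^2$. So this variable has variance at least $(c_\ell^2Q-C)/N^2$, and the second bound follows by independence.
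\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(i) and (ii)]
By Proposition \ref{p:exp} and \eqref{sizes},
\[
\E\Big|N\int f\,d(\mu-\mu_0)-[N(U_{\hat\mu}-U_{\mu_0})+\E\Xi,f]\Big|\le C_f\sqrt Q+o(K)=o(r+T).
\]
To evaluate the non-random term, put $(\nu^t,s_t)=(1-t)(\nu_0,\sigma^2)+t(\nu,s)$. Let $\omega_t=\omega_{\nu^t,s_t}(z)$ and $m_t=(\omega_t-z)/s_t$. Lemma \ref{l:free}(a) with $w=\omega(z)$ shows that $\omega_t\to\omega(z)$ as $N\to\infty$, uniformly in $t$. By the implicit function theorem, $\omega_t$ is differentiable in $t$. By \eqref{sub}, it is a critical point of
\[
w\mapsto U_{\nu^t}(w)+\frac{\Im\{(w-z)^2\}}{2\pi s_t}.
\]
Differentiating the formula of Lemma \ref{l:free}(c) in $t$, we therefore get
\[
N(U_{\hat\mu}-U_{\mu_0})(z)=\int_0^1\Big(NU_{\nu-\nu_0}(\omega_t)+\frac{N(\sigma^2-s)}{2\pi}\Im(m_t^2)\Big)dt .
\]
The definitions of $\Xi$ and $B_N$ give
\[
\E\Xi=B_N-\frac{N(\sigma^2-s)}{2\pi}\Im(m^2)+O(1).
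\]
We have $N(\sigma^2-s)\le T$ and $\sup_t|m_t-m|\to0$. So the two terms containing $\sigma^2-s$ have a sum that is $O(T)$, and $o(T)$ for each $z$.

The space $\cF$ with the seminorms $|f(0)|$ and $\|f^{(n)}\|_{L^1}$ is a Fr\'echet space. By Assumption \ref{A2} and the uniform boundedness principle,
\[
\tfrac Nr|U_{\nu-\nu_0}(w)|\le C(1+1/\Im w)^p
\]
for some $C$ and $p$. These harmonic functions converge to $U_{\nu_1}$ pointwise, hence locally uniformly. Thus $\frac NrU_{\nu-\nu_0}(\omega_t)\to U_{\nu_1}(\omega(z))$ uniformly in $t$. Now \eqref{transfer} applies to
\[
u_N=\frac{N(U_{\hat\mu}-U_{\mu_0})+\E\Xi-B_N-rU_{\nu_1}\circ\omega}{r+T},
\]
and (i) follows.

If $T=o(r)$, part (i) gives the convergence in (ii). For the remaining claims take $f=f_{z_0}$, with $z_0$ from Lemma \ref{l:lower}. Then
\[
N\int f\,d(\mu-\mu_0)-r\mu_1(f)\le-cT+o_{\Pp}(r+T).
\]
So the left side can be $o_{\Pp}(r)$ only if $T=o(r)$, and it can be $O_{\Pp}(r)$ only if $T=O(r)$.
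\end{proof}

\begin{proof}[Proof of Theorem \ref{t:crit}]
Let $p_N=\Pp(h^2>1)$ and $P_N(y)=\Pp(h^2>y)/p_N$, so that $P_N(y)\to y^{-\alpha/2}$. By Karamata's theorem, $\int_0^1yP_N\,dy$ and $\int_1^\infty P_N\,dy$ converge to the corresponding integrals of the limit. Hence $T=O(N^2p_N)=O(r)$. By Scheff\'e's lemma,
\[
\int_0^\infty\min(y,1)\,|P_N(y)-y^{-\alpha/2}|\,dy\to0 .
\]
Uniformly for $w$ in compact subsets of $\C\setminus(-\infty,0]$, it follows that
\[
\frac{\E\Lambda(h^2w)}{p_N}=-\Im\int_0^\infty\frac{yw^2}{1+yw}P_N(y)\,dy\to-\Im\int_0^\infty\frac{y^{1-\alpha/2}w^2}{1+yw}\,dy=\frac{\pi\Im(w^{\alpha/2})}{\sin(\pi\alpha/2)} .
\]
Fix $z$. If $\Im M_{jj},\Im M_{kk}\ge\theta$, then $w_{jk}$ lies in such a compact set, and $w_{jk}^{\alpha/2}=(-iM_{jj})^{\alpha/2}(-iM_{kk})^{\alpha/2}$. The other pairs contribute $O(\beta_\theta T)$ to \eqref{BLambda}. Moreover,
\[
\frac1N\sum_j|M_{jj}-a_j|\lesssim|\hat\omega-\omega|+\int\min(1,|t-t^\circ|)\,d\nu(t)\to0 .
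\]
With \eqref{beta}, this gives $B_N(z)/r\to\gamma\Im(A(z)^2)/\sin(\pi\alpha/2)$. Since $\frac1N\sum_j|M_{jj}|^2\le1/s$, we have $|A|\le\sigma^{-\alpha/2}$. Theorem \ref{t:main}(i) and \eqref{transfer} now prove \eqref{critlaw}.

Let $x\notin\supp\mu_0$. By Lemma \ref{l:free}(b), the $a_j$ are uniformly bounded and uniformly Lipschitz near $x$. So the averages defining $A$ are equicontinuous on a closed upper half-disc centered at $x$. They therefore converge on it to a continuous function. The numbers $e^{\pm i\pi\alpha/4}$ are linearly independent over $\R$, so $A_\pm(x)$ exist, and
\[
A(x)=e^{i\pi\alpha/4}A_-(x)+e^{-i\pi\alpha/4}A_+(x),\qquad
\Im(A(x)^2)=\sin(\pi\alpha/2)\big(A_-(x)^2-A_+(x)^2\big).
\]
Thus, if $f'$ is supported near $x$, the limit in \eqref{critlaw} is $\int f'F_\gamma$. The measure $\mu-\mu_0$ is non-negative near $x$. Squeezing $\one_{(x,\infty)}$ between two smooth steps gives \eqref{critout}.
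\end{proof}

\begin{proof}[Proof of Theorem \ref{t:center}]
(i) Write $S-S'=\sum_{l=1}^n\theta_lv_lv_l^T$, with $n=O(r)$ and orthonormal $v_l$. Let $S_l$ be $S'$ plus the first $l-1$ terms of this sum. The determinant formula for rank one perturbations gives
\begin{align*}
\pi NU_{\mu-\mu'}(z)&=\sum_l\arg\big(1+\theta_lv_l^T(H+S_l-z)^{-1}v_l\big),\\
\pi NU_{\nu-\nu'}(\omega(z))&=\sum_l\arg\big(1+\theta_lv_l^T(S_l-\omega(z))^{-1}v_l\big).
\end{align*}
Both sums are bounded by $\pi n$. The $S_l$ are uniformly bounded, and their ESDs tend to $\nu_0$ uniformly in $l$. Fix $z$. By Lemmas \ref{l:entries} and \ref{l:free}(a), the difference of the two bilinear forms tends to zero in $L^2$, uniformly in $l$. The imaginary part of the second form is bounded below. The functions $w\mapsto\arg(1+\theta_lw)$ are harmonic and bounded by $\pi$ on $\C_+$, so they are equicontinuous on compact sets. Hence the two sums differ by $o(r)$ in $L^1$. Since $\frac NrU_{\nu-\nu'}\to U_{\nu_1}$ pointwise, \eqref{transfer} proves (i).

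(ii) Proposition \ref{p:exp} and \eqref{sizes}, applied to $S'$, give $\Var\Tr f(H+S')\le C_fQ$. This settles the case $Q=o(r^2)$. Otherwise $Q\ge cr^2\to\infty$ along a subsequence. Take $f=f_{z_0}$. Along this subsequence,
\[
\Tr f(W)-\E\Tr f(W)=\Xi(z_0)-\E\Xi(z_0)+o_{\Pp}(\sqrt Q).
\]
The main term is a sum of independent, uniformly bounded, centered variables. By Lemma \ref{l:lower}, its variance is of order $Q$. Lindeberg's theorem shows that $\Tr f(W)$ has non-degenerate Gaussian fluctuations on the scale $\sqrt Q\ge\sqrt c\,r$. It is therefore not within $o_{\Pp}(r)$ of any non-random sequence.
\end{proof}

\section{Counting eigenvalues outside the bulk}\label{s:out}

For real $h,u,v$ let $\xi(h;u,v)=-\operatorname{sgn}(u)\one_{h^2uv>1}$. This function is non-increasing in $u$ and in $v$. For $x\notin\supp\mu_0$ put
\[
n_R(x)=\sum_{j<k}\xi(H_{jk};a_j(x),a_k(x)),\qquad n(x)=\cN_S(\omega(x))+n_R(x).
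\]
The $a_j(x)$ are uniformly bounded. Hence, for some $c=c(x)\in(0,1]$,
\begin{equation}\label{nR}
\E|n_R(x)|\le N^2\Pp(|X|>c\sqrt N)\le c^{-4}K .
\end{equation}

\begin{prop}\label{p:count}
Let $\nu\to\nu_0$ weakly, and let $[x-\eps,x+\eps]$ be disjoint from $\supp\mu_0$, where $\eps>0$. Then
\[
\E\big(\cN_W(x)-n(x-\eps)\big)_++\E\big(n(x+\eps)-\cN_W(x)\big)_+=o(K).
\]
\end{prop}

\begin{proof}
Put $u_\pm=\omega(x\pm\eps)$. The interval $[u_-,u_+]$ is disjoint from $\supp\nu_0$, so it contains $o(N)$ eigenvalues of $S$. Move those in $(u_-,u_+)$ to $u_+$, keeping the eigenvectors. This gives a matrix $S^+\ge S$ whose ESD $\nu^+$ still tends to $\nu_0$. In this proof $\hat\mu$, $\hat\omega$, $M$, $\Xi$ and $Y$ refer to $S^+$.

On compact subsets of $(u_-,u_+)$, the functions $\Phi_{\nu^+,s}$ and their derivatives converge uniformly to $\Phi$ and $\Phi'>0$. By Lemma \ref{l:free}(b), the interval $I=[x-\eps/2,x+\eps/2]$ avoids $\supp\hat\mu$ for large $N$, and $\hat\omega\to\omega$ uniformly on $I$. On $I$ the functions $M_{jj}$ are real, increasing and uniformly bounded.

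Let $y_0=x-\eps/2$. Take a smooth non-decreasing $f$ equal to $0$ on $(-\infty,y_0]$ and to $1$ on $[x,\infty)$. By Lemma \ref{l:free}(c), $N\int f\,d\hat\mu=\cN_S(u_-)$.

As $z\to y\in I$ from above, the argument of $1-h^2M_{jj}M_{kk}$ tends to $0$ if $h^2M_{jj}(y)M_{kk}(y)<1$. If this product exceeds $1$, the limit is $\pi$ when both $M_{jj}(y)$ and $M_{kk}(y)$ are negative, and $-\pi$ when both are positive. The product equals $1$ for at most two values of $y$. Therefore
\[
[\Xi,f]=\int f'(y)\sum_{j<k}\xi(H_{jk};M_{jj}(y),M_{kk}(y))\,dy\le\sum_{j<k}\xi(H_{jk};M_{jj}(y_0),M_{kk}(y_0)).
\]
We compare the last sum with $n_R(x-\eps)$. On the one hand,
\[
\frac1N\sum_j|M_{jj}(y_0)-a_j(y_0)|\le C|\hat\omega(y_0)-\omega(y_0)|+C\int\min(1,|t-t^\circ|)\,d\nu(t)\to0 .
\]
On the other hand, $a_j(y_0)-a_j(x-\eps)\ge c_L\rho_j([-L,L])$ for every $L$, with $c_L>0$. By tightness, $M_{jj}(y_0)\ge a_j(x-\eps)$ for all but $o(N)$ indices $j$. For pairs of such indices we use the monotonicity of $\xi$. Each of the remaining $o(N^2)$ pairs gives an error of at most $2\cdot\one_{|H_{jk}|>c}$, for some $c\in(0,1]$. Thus $\E([\Xi,f]-n_R(x-\eps))_+=o(K)$. Finally,
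\[
\cN_W(x)\le\Tr f(H+S^+)=\cN_S(u_-)+[\Xi,f]+Y,
\]
and $\E|Y|=o(K)$ by Proposition \ref{p:exp} and \eqref{KQT}. This proves the bound on the first term.

For the second term, move the eigenvalues in $(u_-,u_+)$ to $u_-$ instead. Let $f$ rise from $0$ to $1$ on $[x,x+\eps/2]$, and take $y_0=x+\eps/2$. Then $N\int f\,d\hat\mu\ge\cN_S(u_+)$, and the same argument applies with the inequalities reversed.
\end{proof}

\begin{lem}\label{l:tail}
Let $\nu\to\nu_0$ weakly and let $q=q(N)\ge1$ be non-decreasing. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $N^2\Pp(|X|>L\sqrt N)=o(q+K)$ for some $L\ge1$;
\item[(b)] $n_R(x)=o_{\Pp}(q+K)$ for some $x>E_+$.
\end{enumerate}
If $q\to\infty$, then $K=o(q)$. If $q$ is bounded, then $y^4\Pp(|X|>y)\to0$ as $y\to\infty$. In both cases $N^2\Pp(|X|>\sqrt N)=o(q)$.
\end{lem}

\begin{proof}
We first deduce (a) from (b). For $x>E_+$, all $a_j(x)$ are negative. By tightness, there is $L\ge1$ such that $a_j(x)\le-1/L$ for at least half of the indices. Then $n_R(x)$ dominates a binomial variable whose mean $b_N$ is of order $N^2\Pp(|X|>L\sqrt N)$. By the Paley--Zygmund inequality,
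\[
\Pp(n_R(x)\ge b_N/2)\ge\frac{b_N}{4(1+b_N)} .
\]
So (b) excludes $b_N\ge c(q+K)$ along any subsequence, and (a) follows.

For $L\sqrt n\le y\le L\sqrt{n+1}$ we have $y^4\Pp(|X|>y)\le4L^4n^2\Pp(|X|>L\sqrt n)$. Since $q+K$ is non-decreasing, (a) gives $K\le C_\delta+\delta(q+K)$ for every $\delta>0$. If $q\to\infty$, this means $K=o(q)$. If $q$ is bounded, then so is $K$, and (a) together with the same inequality gives $y^4\Pp(|X|>y)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(iii)]
Let $u\notin\supp\nu_0$ and $\nu_1(\{u\})=0$. Since $\nu-\nu_0\ge0$ near $u$, Assumption \ref{A2} applied to smooth steps gives
\begin{equation}\label{NS}
\cN_S(u)=N\nu_0((u,\infty))+r\nu_1((u,\infty))+o(r).
\end{equation}
Choose small $\eps\in(0,1)$ such that $\omega(x\pm\eps)$ are not atoms of $\nu_1$. By Lemma \ref{l:free}(c), $\nu_0((\omega(x\pm\eps),\infty))=\mu_0((x,\infty))$.

If $N^2\Pp(|X|>\sqrt N)=o(r)$, then $K=o(r)$ by Lemma \ref{l:tail}. Proposition \ref{p:count}, \eqref{nR} and \eqref{NS} give
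\[
\nu_1((\omega(x+\eps),\infty))-o_{\Pp}(1)\le\tfrac Nr(\mu-\mu_0)((x,\infty))\le\nu_1((\omega(x-\eps),\infty))+o_{\Pp}(1).
\]
Letting $\eps\to0$, we obtain \eqref{outlaw}.

Conversely, let \eqref{outlaw} hold at $x>E_+$. The function $n_R$ is non-negative and non-increasing on $(E_+,\infty)$. By Proposition \ref{p:count} and \eqref{NS},
\[
n_R(x+1)\le\cN_W(x)-\cN_S(\omega(x+\eps))+o_{\Pp}(K)=r\nu_1\big((\omega(x),\omega(x+\eps)]\big)+o_{\Pp}(r+K).
\]
As $\eps$ is arbitrarily small, $n_R(x+1)=o_{\Pp}(r+K)$. Lemma \ref{l:tail} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{t:ind}}\label{s:ind}

(i) Suppose that $N^2\Pp(|X|>\sqrt N)=o(q)$, and apply Lemma \ref{l:tail}. If $q\to\infty$, put $d=\lfloor\sqrt{Kq}\rfloor$, so that $K=o(d)$ and $d=o(q)$. If $q$ is bounded, put $d=0$. In the latter case $K$ is bounded, and $\E|n_R(x)|\to0$ by the first inequality in \eqref{nR}.

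Fix $\eps>0$ with $4\eps<a-E_+$, and a finite grid of mesh $\eps/2$ in $[a-3\eps,b+3\eps]$. We use Proposition \ref{p:count}, \eqref{nR} and Markov's inequality, noting that all counts are integers. With probability tending to one,
\begin{equation}\label{grid}
\cN_S(\omega(x+\eps))-d\le\cN_W(x)\le\cN_S(\omega(x-\eps))+d
\end{equation}
at every grid point $x$.

Write $\phi_l=\Phi(\lambda_l(S))$ for $l\le r$, and let $d<l\le r-d$. Choose a grid point $x\in(\phi_{l-d}+\eps,\phi_{l-d}+2\eps)$. The right side of \eqref{grid} is then at most $l-1$, so $\lambda_l(W)\le x$. Next choose a grid point $x\in(\phi_{l+d}-2\eps,\phi_{l+d}-\eps)$. The left side of \eqref{grid} is then at least $l$, so $\lambda_l(W)>x$. Thus
\[
\phi_{l+d}-2\eps\le\lambda_l(W)\le\phi_{l-d}+2\eps,\qquad d<l\le r-d .
\]
The $\phi_l$ approach $[a,b]$ uniformly, and every non-degenerate subinterval of $[a,b]$ contains a positive proportion of them. Since $d=o(r)$, it follows that $\max_{l\le r-d}(\phi_l-\phi_{l+d})\to0$. For large $N$ the range $d<l\le r-d$ contains the range in \eqref{indlaw}. This proves \eqref{indlaw}.

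Conversely, apply \eqref{indlaw} with $l=\lceil\delta q\rceil$. With probability tending to one, $\cN_W(b+1)<\delta q$. As $\delta$ is arbitrary, $\cN_W(b+1)=o_{\Pp}(q)$. Proposition \ref{p:count} gives $n_R(b+2)=o_{\Pp}(q+K)$. By Lemma \ref{l:tail}, $N^2\Pp(|X|>\sqrt N)=o(q)$.

(ii) On $(E_+,\infty)$ we have $A_+=0$, and $\nu_1$ is non-negative on the image of this half-line under $\omega$. Let $E_+<x<x'$. By tightness, $|a_j(x)|-|a_j(x')|\ge c>0$ for at least half of the indices, and this difference is non-negative for all of them. So $F_\gamma$ is strictly decreasing on $(E_+,\infty)$. It tends to zero at infinity.

Hence $F_\gamma(x)<t$ for $x>x_t$, and $F_\gamma(x)>t$ for $E_+<x<x_t$. If $x_t>E_+$, we apply \eqref{critout} at continuity points on both sides of $x_t$. If $x_t=E_+$, the upper bound follows in the same way. The lower bound then follows from Pastur's theorem, since a number of eigenvalues of order $N$ exceed $E_+-\eps$. \qed

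\appendix
\section{Proofs of auxiliary lemmas}\label{s:app}

Lemma \ref{l:free} collects known properties of the subordination function, see \cite{Bi,CDFF}. We prove them in the form that we use.

\begin{proof}[Proof of Lemma \ref{l:free}]
(a) The imaginary part of $\Phi_*(\omega_*)=z$ gives $s\int|t-\omega_*|^{-2}d\rho=1-\eta/\Im\omega_*$. So $|sg_\rho'(\omega_*)|<1$, and $\omega_*'=(1-sg_\rho'(\omega_*))^{-1}$ has positive real part. Put $\zeta=\Phi_*(w)-z$. Then
\[
\zeta=(w-\omega_*)\Big(1-s\int\frac{d\rho(t)}{(t-w)(t-\omega_*)}\Big).
\]
If $|\zeta|\le\eta$, then $\Im\Phi_*(w)\ge0$, that is, $s\int|t-w|^{-2}d\rho\le1$. By the Cauchy--Schwarz inequality, the bracket has modulus at least
\[
1-\sqrt{1-\eta/\Im\omega_*}\ge\frac{\eta}{2\Im\omega_*}\ge\frac1{2(1+s\eta^{-2})} .
\]
If $|\zeta|>\eta$, then $|w-\omega_*|\le|\zeta|+2s/\eta\le(1+2s\eta^{-2})|\zeta|$.

(b) Near $x\notin\supp\rho_*$, the function $\omega_*$ is analytic and real on the real axis, and $\omega_*'(x)\ge1$. Hence $g_\rho=g_{\rho_*}\circ\omega_*^{-1}$ continues analytically, with real values, across an interval around $\omega_*(x)$. So $\omega_*(x)\notin\supp\rho$, $\Phi_*(\omega_*(x))=x$ and $\Phi_*'(\omega_*(x))>0$.

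Conversely, let $u\notin\supp\rho$ and $\Phi_*'(u)>0$. The local inverse of $\Phi_*$ sends points $z\in\C_+$ near $\Phi_*(u)$ to solutions $w\in\C_+$ of $\Phi_*(w)=z$. Such a solution has $\Im w\ge\eta$, so $w=\omega_*(z)$ by (a). Thus $g_{\rho_*}$ continues with real values across $\Phi_*(u)$, and $\Phi_*(u)\notin\supp\rho_*$.

(c) The function $\pi U_\rho$ is the imaginary part of a primitive of $-g_\rho$. So $\pi$ times the right side is the imaginary part of a primitive of
\[
-g_\rho(\omega_*)\omega_*'+g_{\rho_*}(\omega_*'-1)=-g_{\rho_*}.
\]
Both sides tend to $1/2$ as $z\to i\infty$, so they coincide. The last claim follows on letting $z\to x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:kernel}]
We may assume that $p$ is an integer. Let $\chi$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1/2,\infty)$. Put
\[
\tilde\phi(x,\eta)=\chi(\eta)\sum_{n=0}^p(-1)^n\phi^{(2n)}(x)\frac{\eta^{2n+1}}{(2n+1)!},\qquad\kappa=-(\partial_x^2+\partial_\eta^2)\tilde\phi .
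\]
For small $\eta$ the Laplacian telescopes to a multiple of $\phi^{(2p+2)}(x)\eta^{2p+1}$. This gives the integrability of $\eta^{-p}\kappa$. Let $\Psi(k,\eta)$ be the Fourier transform of $\tilde\phi$ in $x$. The Fourier transform in $\lambda$ of the integral in the lemma is
\[
\int_0^\infty e^{-|k|\eta}(k^2-\partial_\eta^2)\Psi\,d\eta=\partial_\eta\Psi(k,0)+|k|\Psi(k,0),
\]
which is the Fourier transform of $\phi$. Both functions of $\lambda$ are continuous and integrable, so they agree.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:entries}]
\emph{Means.} Let $B$ be a non-random diagonal matrix with $\|B\|\le1$. For $j<k$ let $G_x=(W^{jk}+xV-z)^{-1}$, and let $\Theta$ be the block of $G_0BG_0$ with indices $j,k$. The matrix $G_x-G_0$ has rank at most two and norm at most $2/\eta$. Hence, for all real $x$,
\[
\Tr B(G_x-G_0)=\one_{|x|\le1}\sum_{n=1}^3(-x)^n\Tr\{\Theta J(\Gamma J)^{n-1}\}+O(\min(x^4,1)).
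\]
For odd $n$ the trace vanishes when $\Theta$ and $\Gamma$ are diagonal, so it is $O(|\Theta_{12}|+|\Gamma_{12}|)$. The squared Hilbert--Schmidt norms of $G$ and $GBG$ are $O(N)$. By \eqref{removal},
\begin{equation}\label{offdiag}
\sum_{j<k}\E(|\Theta_{12}|^2+|\Gamma_{12}|^2)\lesssim N,\qquad\sum_{j<k}\E(|\Theta_{12}|+|\Gamma_{12}|)\lesssim N^{3/2}.
\end{equation}
We insert the expansion into \eqref{interp}. By \eqref{mom}, the odd terms contribute $O(\sqrt Q)$ and the remainders contribute $O(Q)$. The truncated second moments of $H_{jk}$ and $\tilde H_{jk}$ differ by $O(N^{-2})$, so the quadratic terms contribute $O(1)$. By \eqref{removal}, the terms $j=k$ also contribute $O(1)$. With Proposition \ref{p:GOE} we get $\E\Tr B(G-M)\lesssim Q$. A suitable choice of the phases of the $B_{jj}$ gives $\sum_j|\E G_{jj}-M_{jj}|\lesssim Q$.

\emph{Variances.} Let $y=(H_t)_{jk}$ with $j<k$. The matrix $G-G^{jk}+y\one_{|y|\le1}G^{jk}VG^{jk}$ has rank at most two and norm $O(\min(y^2,1))$. For $j=k$, the matrix $G-G^{jj}$ has rank at most one and norm $O(|(H_t)_{jj}|)$. The Efron--Stein inequality gives
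\[
\sum_l\Var G_{ll}\lesssim\frac1N\sum_{j<k}\sum_l\E|G^{jk}_{lj}G^{jk}_{lk}|^2+Q .
\]
Apply \eqref{removal} to the vector $(G_{lj}G_{lk})_l$, and note that $\sum_{j,k,l}|G_{lj}G_{lk}|^2\le N\eta^{-4}$. This shows that the first term is $O(1)$. Hence $\sum_l\E|G_{ll}-M_{ll}|^2\lesssim Q$. The two bounds on $\Gamma-D$ now follow from \eqref{removal} and \eqref{offdiag}.

\emph{The bilinear form.} For $j\le k$ define $G_x$ as above, and put $u=G^{jk}v$ and $b_{jk}=|u_j|^2+|u_k|^2\lesssim1$. We have
\[
v^TG_xv=v^TG_0v-x\,u^TVu+x^2u^TVG_xVu,\qquad\|G_x-G_0\|\lesssim\min(|x|,1).
\]
Consider the function $x\mapsto|v^T(G_x-M)v|^2$, and recall that $|v^T(G_x-M)v|\le2/\eta$. Its Taylor coefficients at zero of orders one and two are $O(b_{jk})$. Its second order remainder is $O(b_{jk}\min(|x|^3,x^2))$ for all real $x$. So each term of \eqref{interp} is $O(N^{-1}\delta_N\E b_{jk})$. By \eqref{removal}, $\sum_{j\le k}\E b_{jk}\lesssim N$. At $t=0$, Proposition \ref{p:GOE} and \eqref{Poinc} give $\E|v^T(\tilde G-M)v|^2\lesssim N^{-1}$. Integration over $t$ completes the proof.
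\end{proof}

\begin{proof}[Proof of Lemma \ref{l:two}]
Let $P$ be a complex symmetric $2\times2$ matrix with $\Im P>0$. Then $\Im(-P^{-1})=(P^*)^{-1}(\Im P)P^{-1}>0$, and
\[
\det(1+xJP)=\frac{\det(-P^{-1}-xJ)}{\det(-P^{-1})}.
\]
The eigenvalues of both matrices on the right lie in $\C_+$. So $\psi_x(P)$ is a difference of two sums of two arguments in $(0,\pi)$. It is thus bounded by $2\pi$, and it is harmonic in the entries of $P$.

Both $\Gamma$ and $D$ belong to the convex set
\[
\mathcal D=\{P=P^T:\ \Im P>0,\ \Im P\ge\eta P^*P\}.
\]
This follows by compressing the identities $\Im G^{jk}=\eta(G^{jk})^*G^{jk}$ and $\Im M=(\Im\hat\omega)M^*M$. For $P\in\mathcal D$ we have $\Im(-P^{-1})\ge\eta$. Hence
\[
P_x:=(P^{-1}+xJ)^{-1}=P(1+xJP)^{-1}
\]
has norm at most $1/\eta$. The bounds on the derivatives in $x$ follow from
\[
\partial_x^n\psi_x(P)=(-1)^{n-1}(n-1)!\,\Im\Tr(JP_x)^n .
\]

For $|x|\le1$, Taylor's formula gives
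\[
\varphi_x(P)=-\Im\int_0^x(x-y)^3\Tr(JP_y)^4\,dy .
\]
Here $(1+yJP)^{-1}=1-yJP_y$ has norm at most $1+1/\eta$. So the first two derivatives of $\varphi_x$ in $P$ are $O(x^4)$ on $\mathcal D$. The claims follow by Taylor's formula on the segment from $D$ to $\Gamma$.

For $|x|>1$ and $\Im D\ge\theta$, the function $\varphi_x=\psi_x$ is harmonic and bounded by $2\pi$ in the ball $\|P-D\|<\theta$. In the ball of half the radius, its first and second derivatives are at most $C/\theta$ and $C/\theta^2$. This proves the claims if $\|\Gamma-D\|\le\theta/2$. Otherwise they follow from $|\psi_x|\le2\pi$ and $\|L_x\|\le C/\theta$.
\end{proof}

\end{document}
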